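# Exact Minimax Risk for Individualized Coefficient Alpha without a Variance Model: A Four-Item Threshold for Parallel Normal Scores

Claude

*Autonomous unpublished manuscript*

**Summary.** The regression model of Liu, Hu and Zhou (2017) for individualized coefficient alpha is fitted with the help of a parametric model for the score variances. We determine the cost of giving up that model. A subject's $k$ scores are assumed normal with known means, a common variance and a common correlation. The variance and correlation may depend arbitrarily on the covariates, which include a continuous one outside the alpha regression. The local minimax mean squared error of the regression coefficients is then of order $\log n/n$ for two items, $\log\log n/n$ for three, and $1/n$ for four or more. Root-$n$ estimation is therefore possible exactly when $k\ge4$. We find the constant in each case, and also when the variance is known up to a fixed factor greater than one. Asymptotically, such knowledge is worth nothing for $k\ge4$ and exactly halves the risk for $k=3$. For $k=2$ it reduces the risk to order $\sqrt{\log n}/n$, with a constant given by an elliptic integral.

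**Keywords:** reliability, coefficient alpha, variance model, minimax lower bound, deconvolution, harmonic measure.

## 1 Introduction

Coefficient alpha (Cronbach, 1951) summarizes the internal consistency of a test by one number, although reliability can differ between people (Williams, Martin and Rast, 2022). Liu, Hu and Zhou (2017) defined an individualized alpha and regressed it on covariates. Their method has three sets of generalized estimating equations, for the means, the variances and alpha. They proved root-$n$ consistency when the models are correctly specified.

The variance model matters because their definition divides by the subject's own variance before averaging. Suppose a constant variance is fitted, as in their data analysis, while the true variance $\sigma^2$ and correlation $\rho$ vary between subjects. An intercept-only fit then converges to $E(\sigma^2\rho)/E(\sigma^2)$ instead of the defined quantity $E(\rho)$. It is natural to ask whether the second set of equations can be removed, and at what price.

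In this article we answer this question for parallel normal scores with known means, allowing heterogeneity that the alpha regression does not explain. Theorem 1 gives the local minimax risk, constant included, for every number of items. It covers both an unknown variance and a variance known up to any fixed factor greater than one. With two or three items, no estimator retains the root-$n$ rate in either case. With four or more, the variance model can be dropped and a closed-form statistic is optimal.

Several earlier results are close to ours. Olkin and Pratt (1958) derived unbiased estimators of a common intraclass correlation. Our statistic for $k\ge4$ is of that type, and we claim no novelty for its formula. Archakov (2026) estimates a common correlation by a scale-free statistic. For scale-free estimators our problem becomes the estimation of a linear functional in deconvolution. There, Butucea and Comte (2009) obtained upper bounds with the rates $\log n/n$ and $\log\log n/n$, and Pensky (2017) gave lower bounds that in the supersmooth cases generally match only up to logarithmic factors. Here those factors are the whole question. Exact constants at the rate $\log n/n$ were found for analytic densities by Golubev and Levit (1996).

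When the variance is known up to a factor, scale invariance is lost and the problem is no longer a deconvolution. It belongs to the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023) and Jin, Mackey and Syrgkanis (2025), whose results concern rates for other functionals. Bonhomme, Jochmans and Weidner (2024) construct fixed-order corrections for nuisance errors that tend to zero. Our nuisance error stays fixed. To our knowledge, neither the four-item threshold nor the exact risks were known.

Sections 2 and 3 give the notation and the model, and Section 4 constructs the estimators. Section 5 states the theorem and proves the upper bound. Section 6 proves the lower bound, and Section 7 discusses the assumptions.

## 2 Notation

We observe independent copies $(Z_p,Y_p)$, $p=1,\dots,n$, of covariates $Z$ and scores $Y\in\mathbb R^k$, $k\ge2$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of item $i$ given $Z$, and let $W$ be a vector function of $Z$. The model of Liu, Hu and Zhou is

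$$
\frac{\alpha_{ij}}{2-\alpha_{ij}}=E\left[\frac{2(Y_iY_j-\mu_i\mu_j)}{\sigma_i^2+\sigma_j^2}\,\Big|\,W\right]=\eta(W^T\theta),\qquad \eta(t)=\frac{1-e^t}{1+e^t}. \tag{1}
$$

Put $\mathcal I=(-1/(k-1),1)$, $\nu=(k-1)/2$ and $k^*=k/(k-1)$. The letter $C$ denotes constants that do not depend on $n$. For a signed measure $H$, $\|H\|$ is the total mass of $|H|$. We write

$$
\mathrm K(t)=\int_0^1\{(1-s^2)(1-t^2s^2)\}^{-1/2}ds .
$$

## 3 Model

The law of $Z$ is fixed and known. We assume the following.

* **(A1)** Given $Z$, the vector $Y$ is normal with known mean $\mu(Z)$, common variance $\sigma^2(Z)>0$ and common correlation $\rho(Z)\in\mathcal I$. Thus (1) reads $E\{\rho(Z)\mid W\}=\eta(W^T\theta)$.
* **(A2)** $W$ is bounded and $E(WW^T)$ is nonsingular. For a fixed $\theta_0$, $\eta_0(W)=\eta(W^T\theta_0)$ lies in a compact subset of $\mathcal I$.
* **(A3)** Some function $\xi(Z)$ is uniform on $(0,1)$ and independent of $W$.

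Condition (A3) holds if some covariate has a continuous distribution given $W$.

For $1<\Lambda<\infty$, let $\mathcal P_n(\Lambda)$ consist of all laws satisfying (A1) with $|\theta-\theta_0|\le n^{-1/3}$ and

$$
\sigma_0^2(Z)/\Lambda\le\sigma^2(Z)\le\sigma_0^2(Z), \tag{2}
$$

where $\sigma_0$ is a known positive function. The functions $\sigma^2$ and $\rho$ are otherwise only required to be measurable. In $\mathcal P_n(\infty)$, condition (2) is dropped. For a fixed vector $c\ne0$, the local minimax risk is

$$
R_n(\Lambda)=\inf_{\hat\theta}\sup_{\mathcal P_n(\Lambda)}E\{c^T(\hat\theta-\theta)\}^2 .
$$

By standardizing, we take $\mu=0$ and $\sigma_0=1$. Given $Z$, the statistics $S_1=k\bar Y^2$ and $S_2=\sum_i(Y_i-\bar Y)^2$ are sufficient and independent, with

$$
S_1\sim a\chi^2_1,\quad S_2\sim b\chi^2_{k-1},\qquad a=\sigma^2\{1+(k-1)\rho\},\quad b=\sigma^2(1-\rho).
$$

Write $\vartheta=(a,b)$ and

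$$
q=\frac{a}{a+(k-1)b}=\frac{1+(k-1)\rho}{k},\qquad \bar q=1-q,\qquad x=\log(q/\bar q).
$$

The scale-free statistic $L=\log[S_1/\{(k-1)S_2\}]$ has density $g(\cdot-x)$, where $g$ and its characteristic function are

$$
g(y)=\frac{e^{y/2}(1+e^y)^{-k/2}}{\mathrm B(1/2,\nu)},\qquad \hat g(s)=\frac{\Gamma(1/2+is)\Gamma(\nu-is)}{\Gamma(1/2)\Gamma(\nu)} .
$$

In particular, $g(-x)=q^\nu\bar q^{1/2}/\mathrm B(1/2,\nu)$.

## 4 Estimation

We replace the standardized product in (1) by a statistic $\phi=\phi(S_1,S_2)$ that is nearly unbiased for $\rho$. With the function $v$ of Table 1 below, put $\dot\eta_0(W)=\eta'(W^T\theta_0)$ and

$$
V=\left[E\frac{\dot\eta_0(W)^2WW^T}{v(\eta_0(W))}\right]^{-1},\qquad
\hat\theta=\theta_0+\frac Vn\sum_{p=1}^n\frac{\dot\eta_0(W_p)W_p}{v(\eta_0(W_p))}\{\phi_p-\eta_0(W_p)\}. \tag{3}
$$

This is one Gauss–Newton step, with $\theta_0$ in the role of a preliminary value.

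### 4.1 Four or more items

Put $R=e^{-L}$ and

$$
Q=\frac{k-3}{2}\int_0^{\min(1,1/R)}\frac{(1-t)^{(k-5)/2}}{(1-Rt)^{1/2}}\,dt,\qquad \phi=\frac{kQ-1}{k-1}. \tag{4}
$$

For $k=4$, $Q=(2\sqrt R)^{-1}\log\{(1+\sqrt R)/|1-\sqrt R|\}$. For larger $k$, $Q$ is at most $k-3$ times this expression. The expression is bounded apart from a logarithmic singularity at $L=0$, and $g$ is bounded. Hence $E_\vartheta\phi^2$ is bounded. It depends only on $\rho$, and we define

$$
v_k(\rho_0)=\sup\Big\{\int E_\rho\phi^2\,dG(\rho):\int\rho\,dG=\rho_0\Big\}-\rho_0^2 , \tag{5}
$$

the supremum being over probability measures on $\mathcal I$. It is a concave envelope, so finitely supported $G$ suffice and $v_k$ is continuous.

The statistic $\phi$ is unbiased. Direct integration gives

$$
E[(1-y/S_1)^{-1/2};\,S_1>y]=e^{-y/(2a)} .
$$

If $t\sim\mathrm{Beta}(1,\nu-1)$ is independent of the data, then $tS_2/(2b)$ is standard exponential. Therefore

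$$
EQ=E\exp\{-(k-1)tS_2/(2a)\}=q .
$$

It also follows that $v_k(\rho_0)\ge\mathrm{Var}_{\rho_0}\phi>0$.

### 4.2 Two or three items, $\Lambda=\infty$

We use the classical identity

$$
q=\frac12+\int_0^\infty\frac{\sin sx}{\sinh\pi s}\,ds. \tag{6}
$$

Let $\chi(s)=1/\{\hat g(s)\sinh\pi s\}$, $T=(\log n)/(2\pi)$ and

$$
Q_T(y)=\frac12+\int_0^T\mathrm{Im}\{e^{isy}\chi(s)\}\,ds,\qquad \phi=\frac{kQ_T(L)-1}{k-1}.
$$

The mean of $Q_T(L)$ is (6) with the integral cut at $T$. The bias is therefore at most $Ce^{-\pi T}=Cn^{-1/2}$.

For $k=2$, $\chi(s)=\coth\pi s$. For $k=3$,

$$
\chi(s)=\frac{i\,\Gamma(is)}{\sqrt\pi\,\Gamma(1/2+is)},\qquad |\chi(s)|^2=\frac{\coth\pi s}{\pi s}.
$$

In both cases $\chi(s)=1/(\pi s)+O(1)$ near zero. On $[1,\infty)$, $\chi$ is bounded and $\chi'(s)=O(s^{-3/2})$. Moreover,

$$
D_T:=\pi\int_1^T|\chi|^2=\begin{cases}\pi T+O(1),&k=2,\\ \log T+O(1),&k=3.\end{cases} \tag{7}
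$$

### 4.3 Two or three items, $\Lambda<\infty$

Now $1-\sigma^2$ lies in $I=[0,1-1/\Lambda]$. Let $\omega$ be the continuous function on the closed unit disc that equals 1 on $I$, vanishes on the circle and is harmonic elsewhere. This is the harmonic measure of $I$. Put

$$
J=2\Lambda-1,\qquad \kappa_\Lambda=\frac{J}{2\,\mathrm K(1/J)} .
$$

**Lemma 1.** *(i) $\omega(z)/(1-|z|)\to\kappa_\Lambda$ as $z\to1$ in the open disc.*

*(ii) For every $\gamma>0$ there is a finite product $\mathcal B(w)=\prod_j(w-x_j)/(1-x_jw)$, with $x_j\in I$, such that $\lambda=-\log\max_I|\mathcal B|$ satisfies $\mathcal B'(1)\le(\kappa_\Lambda+\gamma)\lambda$.*

*Proof.* The function $\omega$ is superharmonic and vanishes on the circle. By the Riesz representation,

$$
\omega(z)=\int_I\log\left|\frac{1-tz}{z-t}\right|d\Pi(t)
$$

for a finite positive measure $\Pi$. The limit in (i) therefore exists and equals $\int(1+t)/(1-t)\,d\Pi(t)$.

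The map $\zeta=(1+z)/(1-z)$ sends the disc to the right half-plane and $I$ to $[1,J]$. We have

$$
\omega=\frac{J}{\mathrm K(1/J)}\,\mathrm{Re}\int_\zeta^\infty\frac{dt}{\sqrt{(t^2-1)(t^2-J^2)}} .
$$

Indeed, the period around $[1,J]$ is imaginary, and the right side is 0 on the imaginary axis and 1 on $[1,J]$. The integral is asymptotic to $1/\zeta\sim(1-z)/2$, which proves (i).

For (ii), take measures $(\|\Pi\|/m)\sum_{j\le m}\delta_{x_j}$ on $I$ converging weakly to $\Pi$. Then

$$
\frac{\|\Pi\|}{m}\mathcal B'(1)=\frac{\|\Pi\|}{m}\sum_j\frac{1+x_j}{1-x_j}\to\kappa_\Lambda .
$$

If the logarithmic kernel is truncated at a fixed height, the corresponding potentials converge uniformly on $I$. As the height increases, the truncated potential of $\Pi$ tends to 1 uniformly on $I$, by Dini's theorem. Hence $\liminf(\|\Pi\|/m)\lambda\ge1$. ∎

Define

$$
\begin{aligned}
r(w)&=\{\mathcal B(w)e^{-\gamma\lambda(1-w)}\}^N,&N&=\lceil(\log n)/(2\lambda)\rceil&&(k=2),\\
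r(w)&=e^{-N(1-w)},&N&=\lceil(\Lambda\log n)/2\rceil&&(k=3).
\end{aligned}
$$

Then $r(1)=1$, $|r|\le1$ on the unit disc, and $|r|\le n^{-1/2}$ on $I$. Write $\{1-r(w)\}/(1-w)=\sum_j\psi_jw^j$. The $\psi_j$ decay geometrically. With $\mathrm{He}_j$ the Hermite polynomials for the standard normal law, put

$$
\Upsilon(y)=\sum_{j\ge0}\frac{(-1)^j\psi_j}{(2j+1)!!}\mathrm{He}_{2j+1}(y),\qquad \phi=E\{Y_2\Upsilon(Y_1)\mid S_1,S_2\}.
$$

Here $Y_1,Y_2$ are the first two scores. By sufficiency, $\phi$ is a statistic.

The series for $\Upsilon(y)$ and $y\Upsilon(y)$ converge in $L^2$ of $N(0,1)$, and hence of $N(0,\sigma^2)$ for $\sigma^2\le1$. So $E_\vartheta\phi^2<\infty$. Gaussian integration by parts gives

$$
E\{Y_2\mathrm{He}_{2j+1}(Y_1)\}=\rho\sigma^2(2j+1)!!\,(\sigma^2-1)^j .
$$

Consequently

$$
E_\vartheta\phi=\rho\{1-r(1-\sigma^2)\}\qquad(\sigma^2\le1), \tag{8}
$$

and the bias is at most $n^{-1/2}$ under (2).

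## 5 Asymptotic Minimax Risk

**Theorem 1.** *Assume (A1)–(A3), and fix $k\ge2$ and $\Lambda\in(1,\infty]$. With $\ell_n$ and $v$ as in Table 1 and $V$ as in (3),*

$$
R_n(\Lambda)=\{1+o(1)\}\,\frac{\ell_n}{n}\,c^TVc .
$$

*In particular, $nR_n(\Lambda)$ is bounded if and only if $k\ge4$.*

| Items | Variance information | $\ell_n$ | $v(\rho)$ |
|---|---|---|---|
| $k=2$ | $\Lambda=\infty$ | $\log n$ | $\pi^{-1}\sqrt{1-\rho^2}$ |
| $k=2$ | $1<\Lambda<\infty$ | $\sqrt{\log n}$ | $\frac14(1-\rho^2)\sqrt{\pi J/\mathrm K(1/J)}$ |
| $k=3$ | $\Lambda=\infty$ | $\log\log n$ | $\frac18(1+2\rho)\sqrt{6(1-\rho)}$ |
| $k=3$ | $1<\Lambda<\infty$ | $\log\log n$ | $\frac1{16}(1+2\rho)\sqrt{6(1-\rho)}$ |
| $k\ge4$ | $1<\Lambda\le\infty$ | $1$ | $v_k(\rho)$ of (5) |

Table 1: Rates and variance functions, with $J=2\Lambda-1$.

### 5.1 A variance formula

Fix $\vartheta_0=(a_0,b_0)$, with associated values $\rho_0$, $q$ and $\sigma^2=s$. Use the coordinates

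$$
a=a_0(1-w_1),\qquad b=b_0(1-w_2),\qquad w=qw_1+\bar qw_2 .
$$

Then $\sigma^2=s(1-w)$ and

$$
\rho=\rho_0+k^*q\bar q\,\frac{w_2-w_1}{1-w}=\sum_{j,l}\rho_{jl}w_1^jw_2^l,\qquad \rho_{jl}=k^*P_d(j)\Big(q-\frac jd\Big)\quad(d=j+l\ge1), \tag{9}
$$

where $P_d$ is the binomial$(d,q)$ probability function. For a power series $F=\sum F_{jl}w_1^jw_2^l$, define

$$
\|F\|_h^2=\sum_{j,l}\frac{F_{jl}^2}{h_{jl}},\qquad h_{jl}=\frac{(1/2)_j}{j!}\frac{(\nu)_l}{l!},\qquad A_d=\sum_{j+l=d}\frac{\rho_{jl}^2}{h_{jl}},
$$

where $(\cdot)_j$ is the rising factorial. Part (i) below is the classical series for a variance in terms of Bhattacharyya's functions; see Blight and Rao (1974).

**Lemma 2.** *(i) If $\phi(S_1,S_2)$ is square integrable under $\vartheta_0$, then $F=E_\vartheta\phi$ is given by a power series on $|w_1|,|w_2|<1$, and $E_{\vartheta_0}\phi^2=\|F\|_h^2$.*

*(ii) For $k=2,3$, uniformly in $q\in(0,1)$, we have $\|w^d\|_h^2\le C\sqrt{d+1}$ and $d^\nu A_d\to A_*(q)$. Here $A_*(q)=\sqrt\pi q\bar q$ for $k=2$, and $A_*(q)=\frac9{16}q\sqrt{\bar q}$ for $k=3$.*

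*Proof.* By the Laguerre generating function, the likelihood ratio of $\vartheta$ to $\vartheta_0$ is

$$
\sum_{j,l}w_1^jw_2^l\,L_j^{(-1/2)}\Big(\frac{S_1}{2a_0}\Big)L_l^{(\nu-1)}\Big(\frac{S_2}{2b_0}\Big).
$$

These polynomial products form a complete orthogonal system with squared norms $h_{jl}$. Parseval's identity gives (i).

For (ii), use $\max_jP_d(j)\le C(1+dq\bar q)^{-1/2}$ and $h_{jl}^{-1}\le C\sqrt{(j+1)(l+1)}$. The binomial mean of $(j+1)(l+1)$ is at most $(d+1)(1+dq\bar q)$. Jensen's inequality then gives

$$
\|w^d\|_h^2=\sum_j\frac{P_d(j)^2}{h_{j,d-j}}\le C\sqrt{d+1}.
$$

Since $h_{j,d-j}^{-1}\le Cd^{3/2-\nu}$ and the variance of $j/d$ is $q\bar q/d$, we also have $d^\nu A_d\le C\sqrt{q\bar q}$. It thus suffices to prove convergence uniformly for $q$ in compact sets.

There, terms with $|j-qd|>d^{3/5}$ are negligible by Hoeffding's inequality. For the remaining terms, Stirling's formula gives

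$$
h_{j,d-j}^{-1}\sim\sqrt{\pi qd}\;\Gamma(\nu)(\bar qd)^{1-\nu},\qquad \sum_jP_d(j)^2(q-j/d)^2\sim\frac{\sqrt{q\bar q}}{4\sqrt\pi}\,d^{-3/2}.
$$

Multiplying these and $k^{*2}$ gives the limit. ∎

### 5.2 Proof of the upper bound

We show that, for any $\varepsilon>0$, small enough $\gamma$ and all large $n$,

$$
E[\{\phi-\eta_0(W)\}^2\mid W]\le\ell_n\{v(\eta_0(W))+\varepsilon\} \tag{10}
$$

uniformly over the class. This suffices. Taylor expansion in (3) shows that the bias of $\hat\theta$ is $O(n^{-2/3})$ plus a multiple of the largest bias of $\phi$. Its square is $o(\ell_n/n)$ in every case. By (10), the variance of $c^T\hat\theta$ is at most $\{1+O(\varepsilon)\}\ell_nc^TVc/n$.

For $k\ge4$, (10) follows from unbiasedness, (5) and the continuity of $v_k$. For $k=2,3$, each function $v$ in Table 1 is concave and $\ell_n\to\infty$. By Jensen's inequality it is enough to prove

$$
E_\vartheta\phi^2\le\ell_n\{v(\rho)+\varepsilon/2\}\quad\text{for all allowed }\vartheta . \tag{11}
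$$

*The case $\Lambda=\infty$.* Write $Q_T=Q_1+u$, where $u(y)=\mathrm{Im}\int_1^Te^{isy}\chi(s)ds$. The function $Q_1$ is bounded, because $\int_0^1s^{-1}\sin(sy)ds$ is. Plancherel's identity gives $\int u^2=D_T$, and integration by parts gives $|u(y)|\le C/|y|$. As $g$ is bounded and Lipschitz,

$$
\int u(y)^2g(y-x)\,dy\le D_T\{g(-x)+C\delta\}+C/\delta
$$

for every $x$ and $\delta>0$. Take $\delta=D_T^{-1/2}$. Then $E_\vartheta\phi^2\le D_T\{k^{*2}g(-x)+o(1)\}$ uniformly, which is (11) by (7).

*The case $\Lambda<\infty$.* Take the true parameter as $\vartheta_0$, with variance $s\in[1/\Lambda,1]$. Put $\tilde r(w)=r(1-s+sw)$. By (8) and (9), the mean function of $\phi$ is

$$
F=\rho_0-\rho_0\tilde r(w)+k^*q\bar q(w_2-w_1)\sum_{d\ge0}c_dw^d,\qquad \sum_dc_dw^d=\frac{1-\tilde r(w)}{1-w}.
$$

At $w=e^{it}$, $|t|\le\pi$, both $|\tilde r|$ and $|\tilde r'|/N$ are at most $Ce^{-Nt^2/C}$. The Taylor coefficients of $\tilde r$ therefore satisfy $\sum\tilde r_d^2\le CN^{-1/2}$ and $\sum d^2\tilde r_d^2\le CN^{3/2}$. It follows that $\sum\tilde r_d^2\sqrt{d+1}\le C$. Lemma 2 now yields

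$$
(E_{\vartheta_0}\phi^2)^{1/2}\le C+\Big(\sum_{d\ge1}c_{d-1}^2A_d\Big)^{1/2}. \tag{12}
$$

Let $M=r'(1)$, let $X$ be Poisson with mean $sM$, and put $c_d^*=P(X>d)$. These are the coefficients of $\{1-e^{-sM(1-w)}\}/(1-w)$. We have

$$
\sum_{d\ge1}c_{d-1}^{*2}\,d^{-\nu}\le E\sum_{1\le d\le X}d^{-\nu}\le\begin{cases}2\sqrt M,&k=2,\\1+\log(1+M),&k=3.\end{cases} \tag{13}
$$

For $k=3$, $c_d=c_d^*$, and (11) follows from (12), (13) and Lemma 2(ii).

For $k=2$, the functions $r(w)$ and $e^{-M(1-w)}$ are $N$th powers of two fixed functions. These are bounded by one on the disc and agree to first order at $w=1$. Hence

$$
|r(w)-e^{-M(1-w)}|\le\min(2,CN|1-w|^2).
$$

At $w=e^{it}$, the series $\sum(c_d-c_d^*)w^d$ is thus bounded by $C\min(|t|^{-1},N|t|)$. Integrating this bound and its square gives

$$
\max_d|c_d-c_d^*|\le C\log N,\qquad \sum_d(c_d-c_d^*)^2\le C\sqrt N .
$$

Splitting the sum at $d=\sqrt N$, we obtain

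$$
\sum_{d\ge1}(c_{d-1}-c_{d-1}^*)^2A_d\le CN^{1/4}\log^2N=o(\ell_n).
$$

So $E_{\vartheta_0}\phi^2\le\{2\sqrt\pi q\bar q+o(1)\}\sqrt M$ uniformly. Finally, $M\le(\kappa_\Lambda+2\gamma)(\frac12\log n+\lambda)$ and $4q\bar q=1-\rho_0^2$. This proves (11). ∎

## 6 Lower Bound

### 6.1 Reduction to mixtures

Let $f_\vartheta$ be the density of $(S_1,S_2)$, and write $f_H=\int f_\vartheta\,dH$ for a signed measure $H$ on the allowed parameters. When $\Lambda=\infty$ and $k\le3$, we instead use measures on $x$ and the densities $f_x=g(\cdot-x)$ of $L$.

**Condition (L).** For every $\rho_0\in\mathcal I$ and $\varepsilon>0$, there are $\gamma>0$, a probability measure $G$ with $\int\rho\,dG=\rho_0$, and signed measures $H_n$ such that, for large $n$,

$$
\int dH_n=0,\qquad\int\rho\,dH_n=1,\qquad\|H_n\|\le n^{1/2-\gamma},\qquad\int\frac{f_{H_n}^2}{f_G}\le\frac{1+\varepsilon}{\ell_nv(\rho_0)} .
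$$

**Lemma 3.** *Condition (L) implies $\liminf nR_n(\Lambda)/\ell_n\ge c^TVc$.*

*Proof.* Fix small $\tau,\varepsilon>0$. Choose finitely many points $\rho_j$ in the range of $\eta_0$, and a measurable index $j=j(W)$ with $|\eta_0(W)-\rho_j|\le\tau^2$. Let $G_j,H_{j,n}$ be given by (L), with a common $\gamma<1/3$. Put

$$
\theta_t=\theta_0+tVc,\qquad |t|\le t_n=n^{-1/2+\gamma/2},\qquad \delta_n=n^{-\gamma/4},
$$

and

$$
G_{t,W}=(1-\tau)G_j+\delta_n\frac{|H_{j,n}|}{\|H_{j,n}\|}+(\tau-\delta_n)\delta_{\vartheta(W)}+\{\eta(W^T\theta_t)-\eta_0(W)\}H_{j,n}.
$$

The point $\vartheta(W)$ has variance one. Its correlation is chosen so that the first three terms give $\rho$ the mean $\eta_0(W)$. That correlation is $\rho_j+O(\tau)+o(1)$, so it lies in $\mathcal I$.

For large $n$, the second term dominates the last. Thus $G_{t,W}$ is a probability measure, $G_{t,W}\ge(1-\tau)G_j$, and $\int\rho\,dG_{t,W}=\eta(W^T\theta_t)$.

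Consider the experiment in which each subject's parameter is drawn independently from $G_{t,W}$. Its Fisher information for $t$, per subject, is at most

$$
I_*=\frac{1+\varepsilon}{(1-\tau)\ell_n}\sup_{|t|\le t_n}E\frac{\eta'(W^T\theta_t)^2(W^TVc)^2}{v(\rho_{j(W)})}.
$$

As $n\to\infty$ and then $\tau,\varepsilon\to0$, $\ell_nI_*$ tends to $c^TVc$. The van Trees inequality (Gill and Levit, 1995), with the cosine-squared prior on $[-t_n,t_n]$, bounds the Bayes risk for $c^T\theta_t$ below by

$$
\frac{(c^TVc)^2}{nI_*+\pi^2/t_n^2}.
$$

Since $t_n^{-2}=o(n/\ell_n)$, this is the required bound in the mixture experiment.

It remains to transfer the bound to $\mathcal P_n(\Lambda)$. We may clip $c^T\hat\theta$ to the range of $c^T\theta_t$. The loss is then bounded, so approximations in total variation suffice. In the two approximations below, $n$ is fixed.

If the measures are on $x$, take $\log b$ independently uniform on $[-m,m]$. As $m\to\infty$, the law of $(Z,L,\log S_2)$ approaches in total variation one in which $\log S_2$ is an independent uniform variable. Only $(W,L)$ is then informative.

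Next we make the parameters functions of $Z$, by a randomization like that of Robins and Ritov (1997). Choose jointly measurable maps $\Phi_{t,W}$ that send the uniform law to the mixing law. For independent uniform variables $U_1,\dots,U_m$, set

$$
\vartheta(Z)=\Phi_{t,W}\big((m\xi+U_{\lceil m\xi\rceil})\bmod 1\big).
$$

For every fixed $U_1,\dots,U_m$, the argument is uniform and independent of $W$. The resulting law therefore belongs to $\mathcal P_n(\Lambda)$ and has parameter $\theta_t$.

With probability at least $1-n^2/m$, the indices $\lceil m\xi(Z_p)\rceil$ are distinct. On that event, averaging over the $U_j$ reproduces the mixture experiment. Let $m\to\infty$. ∎

### 6.2 Two or three items, $\Lambda=\infty$

Let $T=(1/2-\gamma)\pi^{-1}\log n$. Take a smooth function $0\le\Xi\le1$, supported in $[1,T]$ and equal to one on $[2,T-1]$, with $|\Xi'|\le2$. Let $H$ have the odd Schwartz density

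$$
H(x)=\int\Xi(s)|\chi(s)|^2\sinh(\pi s)\sin(sx)\,ds .
$$

Then $\int H=0$. By Cauchy–Schwarz and Plancherel,

$$
\|H\|\le C(\|H\|_2+\|xH\|_2)\le Ce^{\pi T}=Cn^{1/2-\gamma}.
$$

Since $\overline{\chi(s)}\,\hat g(-s)\sinh\pi s=1$, we have $f_H(y)=\mathrm{Im}\int e^{isy}\chi(s)\Xi(s)ds$. Fourier inversion in (6) and Plancherel's identity give

$$
\int\rho\,dH=k^*D_T+O(1),\qquad\int f_H^2=D_T+O(1),\qquad\int y^2f_H^2=\pi\int|(\chi\Xi)'|^2=O(1).
$$

Let $G$ put mass $1-\gamma$ at a point $x'$ and spread mass $\gamma$ according to the standard Cauchy law. Choose $x'$ so that $\int\rho\,dG=\rho_0$. As $\gamma\to0$, $x'$ tends to the value $x_0$ corresponding to $\rho_0$.

We have $f_G(y)\ge(1-\gamma)g(y-x')$ and $f_G(y)\ge1/\{C(1+y^2)\}$. Use the first bound near $y=0$ and the second elsewhere. This gives

$$
\int\frac{f_H^2}{f_G}\le\frac{\{1+o(1)\}D_T}{(1-\gamma)g(-x')}.
$$

By (7), the ratio of $k^{*2}g(-x_0)D_T$ to $\ell_nv(\rho_0)$ tends to $1-2\gamma$ for $k=2$ and to 1 for $k=3$. For small $\gamma$, the measures $H_n=H/\int\rho\,dH$ therefore satisfy (L).

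### 6.3 A duality lemma

In the remaining cases we obtain $H_n$ from a variance bound for nearly unbiased statistics. This kind of duality goes back to Donoho and Liu (1991). Polyanskiy and Wu (2019) combine it with complex analysis to find rates. The following form keeps the constant.

**Lemma 4.** *Let $\mathcal K$ be a nonempty set of parameters with $f_\vartheta/f_G\in L^2(f_G)$ for $\vartheta\in\mathcal K$, and let $B,\beta>0$. Suppose that no statistic $\phi$ satisfies both*

$$
\mathrm{Var}_G\,\phi\le B\qquad\text{and}\qquad\sup_{\mathcal K}|E_\vartheta\phi-\rho|\le\beta. \tag{14}
$$

*Then some finitely supported $H$ on $\mathcal K$ has $\int dH=0$, $\int\rho\,dH=1$, $\|H\|\le1/\beta$ and $\int f_H^2/f_G\le1/B$.*

*Proof.* The variance constraint and any one bias constraint define a weakly compact subset of $L^2(f_G)$. The other bias constraints are weakly closed. So (14) is already infeasible on a finite set $\mathcal K_0\subset\mathcal K$.

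Consider the vectors $(E_\vartheta\phi+e_\vartheta)_{\vartheta\in\mathcal K_0}$ with $\mathrm{Var}_G\phi\le B$ and $|e_\vartheta|\le\beta$. They form a closed convex set, invariant under adding constants, that omits the vector of values of $\rho$. A separating functional $H$ has total mass zero and satisfies

$$
\int\rho\,dH>\sqrt B\Big(\int f_H^2/f_G\Big)^{1/2}+\beta\|H\|.
$$

Rescale $H$. ∎

From now on $\Lambda<\infty$. We take an atom $\vartheta_0$ of $G$ with variance one, and let $\mathcal K=I\times I$ in the coordinates of Section 5.1. These parameters satisfy (2), and each has a bounded likelihood ratio with respect to $\vartheta_0$. In view of Lemmas 3 and 4, it remains to show that (14) is infeasible with $B=\ell_nv(\rho_0)/(1+\varepsilon)$ and some $\beta\ge n^{-1/2+\gamma}$.

### 6.4 Four or more items

Choose a finitely supported $G$, with variance parameter one and $\int\rho\,dG=\rho_0$, under which the statistic (4) has variance greater than $B$. This is possible by (5).

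Suppose (14) were feasible for every $\beta>0$. Weak compactness would give a statistic that is exactly unbiased on $\mathcal K$ and has variance at most $B$. But $(S_1,S_2)$ is complete on $\mathcal K$, which contains an open set of a two-parameter exponential family. That statistic would equal (4), a contradiction.

So (14) fails for some fixed $\beta$, and (L) holds. The lower bound for $\Lambda=\infty$ follows because $R_n(\Lambda)$ is nondecreasing in $\Lambda$.

### 6.5 Two or three items, $\Lambda<\infty$

Take $G=\delta_{\vartheta_0}$, and suppose that $\phi$ satisfies (14) with $\beta=n^{-1/2+\gamma}$, $0<\gamma<1/4$. Let $F=E_\vartheta\phi$ and $\mathcal E=F-\rho$. Since $h_{jl}\le1$, Lemma 2 and (9) give $|\mathcal E_{jl}|\le C\sqrt{\log n}$. Thus

$$
|\mathcal E(w_1,w_2)|\le\frac{C\sqrt{\log n}}{(1-|w_1|)(1-|w_2|)}\ \text{ on the bidisc},\qquad |\mathcal E|\le\beta\ \text{ on }I\times I. \tag{15}
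$$

All estimates below are uniform in $\phi$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Suppose a holomorphic function is bounded by $B_1\ge1$ on a disc and by $\beta_1\le1$ on a segment in it. Then its modulus at $z$ is at most $B_1\beta_1^{\omega_1(z)}$, where $\omega_1$ is the harmonic measure of the segment.

**Three items.** Apply this theorem in $w_1$ and then in $w_2$, on a disc of fixed radius between $\max(1/2,1-1/\Lambda)$ and 1. For some $\delta>0$, it gives $|\mathcal E|\le Cn^{-\delta}$ on $|w_1|,|w_2|\le1/2$. By Cauchy's estimates, $|\mathcal E_{jl}|\le C2^{j+l}n^{-\delta}$.

With $D=\lfloor\delta\log n\rfloor$, it follows that $\sum_{j+l\le D}\mathcal E_{jl}^2/h_{jl}\to0$. By Lemma 2,

$$
\mathrm{Var}\,\phi\ge\{1-o(1)\}\sum_{d=1}^DA_d=\{1-o(1)\}\tfrac9{16}q\sqrt{\bar q}\,\log\log n .
$$

The constant equals $v(\rho_0)$, so this contradicts (14).

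**Two items.** Here $A_d$ is of order $d^{-1/2}$, so we need the exact range of degrees over which $F$ must follow $\rho$. We compare smooth averages of their coefficients. Fix $\Lambda'\in(1,\Lambda)$, with associated interval $I'$ and harmonic measure $\omega'$. Put

$$
M=(1/2-2\gamma)\kappa_{\Lambda'}\log n,\qquad \mathcal E_t(z)=\mathcal E(ze^{\bar qt},ze^{-qt}).
$$

*Step 1: continuation in $t$.* Choose $t_0>0$ with $e^{t_0}(1-1/\Lambda')\le1-1/\Lambda$, and let $z\in I'$. By (15), the function $t\mapsto\mathcal E_t(z)$ is bounded by $C\sqrt{\log n}$ on $|t|\le t_0$, and by $\beta$ on the real diameter. The harmonic measure of the diameter tends to one at the centre. Hence, for large $n$,

$$
|\mathcal E_t(z)|\le n^{-1/2+2\gamma}\qquad(z\in I',\ |t|\le M^{-1/4}). \tag{16}
$$

*Step 2: continuation in $z$.* For purely imaginary $t$, (15) bounds $\mathcal E_t(e^{-1/M}z)$ by $CM^{5/2}$ on the unit disc. If also $|t|\le M^{-1/4}$, then (16) bounds it on $I'$, and so

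$$
|\mathcal E_t(e^{-1/M}z)|\le CM^{5/2}n^{-(1/2-2\gamma)\omega'(z)}.
$$

Let $\Delta=\Delta_0\log M$, where the constant $\Delta_0$ is chosen below. Lemma 1(i) gives

$$
\big|\mathcal E_{iy/\sqrt M}\big(e^{(-\Delta+ix)/M}\big)\big|\le CM^{5/2}e^{-\Delta\{1-o(1)\}}\qquad(x,y\text{ real},\ |x|+|y|\le M^{1/4}). \tag{17}
$$

For all other real $x,y$, the left side is at most $CM^{5/2}$.

*Step 3: averaging the coefficients.* Fix a smooth real function $\Xi$ with compact support in $(0,s_1)\times\mathbb R$, where $s_1<1$. With $d=j+l$, put

$$
\Xi_{jl}=\Xi\big(d/M,\,(j-qd)/\sqrt M\big).
$$

Write $e^{\Delta s}\Xi(s,u)=\iint\hat\Xi(x,y)e^{ixs+iyu}dx\,dy$. Integration by parts gives, for every integer $m\ge1$,

$$
|\hat\Xi(x,y)|\le C_m\Delta^me^{\Delta s_1}(1+|x|+|y|)^{-m}.
$$

Since $j-qd=\bar qj-ql$,

$$
\sum_{j,l}\Xi_{jl}\mathcal E_{jl}=\iint\hat\Xi(x,y)\,\mathcal E_{iy/\sqrt M}\big(e^{(-\Delta+ix)/M}\big)\,dx\,dy .
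$$

By (17) with $m=3$, the region $|x|+|y|\le M^{1/4}$ contributes at most $C\Delta^3M^{5/2-\Delta_0(1-s_1-o(1))}$. This tends to zero if $\Delta_0=3/(1-s_1)$. The complement contributes at most $C_m\Delta^mM^{5/2+\Delta_0-(m-2)/4}$, which tends to zero for large $m$. Therefore

$$
\sum\Xi_{jl}F_{jl}=\sum\Xi_{jl}\rho_{jl}+o(1). \tag{18}
$$

*Step 4: the variance.* Put $s=d/M$ and $u=(j-qd)/\sqrt M$, and let $\varphi_s$ be the $N(0,sq\bar q)$ density. Uniformly on the support of $\Xi$, Stirling's formula gives

$$
M\rho_{jl}=-\frac{2u}{s}\varphi_s(u)+o(1),\qquad Mh_{jl}=\frac1{\pi s\sqrt{q\bar q}}+o(1).
$$

The lattice has $M^{3/2}$ points per unit area. By Lemma 2(i), Cauchy–Schwarz and (18),

$$
\frac{\mathrm{Var}\,\phi}{\sqrt M}\ge\frac{(\sum\Xi_{jl}F_{jl})^2}{\sqrt M\sum\Xi_{jl}^2h_{jl}}\longrightarrow
\frac{\{\iint\Xi\,(2u/s)\varphi_s(u)\,ds\,du\}^2}{\iint\Xi^2/(\pi s\sqrt{q\bar q})\,ds\,du}.
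$$

The supremum of this limit over $\Xi$ and $s_1$ is

$$
\int_0^1\!\!\int\frac{4u^2}{s^2}\varphi_s(u)^2\,\pi s\sqrt{q\bar q}\,du\,ds=\sqrt\pi q\bar q\int_0^1s^{-1/2}ds=2\sqrt\pi q\bar q .
$$

As $\gamma\to0$ and $\Lambda'\to\Lambda$, the quantity $2\sqrt\pi q\bar q\sqrt{M/\log n}$ tends to $v(\rho_0)$. Suitable fixed choices of $\gamma$, $\Lambda'$ and $\Xi$ thus contradict (14) for large $n$.

Condition (L) holds in every case, and Theorem 1 is proved. ∎

## 7 Discussion

Within the parallel normal model, the number of items decides how much the second set of estimating equations contributes:

* With four or more items, the statistic (4) uses no variance model. Knowing the variance to any fixed positive relative accuracy cannot improve its asymptotic minimax risk.
* With three items, as in the health literacy study analysed by Liu, Hu and Zhou, any fixed tolerance destroys the root-$n$ rate. The loss is only a factor $\log\log n$, and its constant does not depend on the finite tolerance.
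* With two items, bounds on the variance change the rate, and their ratio determines the constant.

The lower bounds remain valid in any larger model, including those with unknown means, unequal item variances or non-normal scores. They also remain valid when covariates are missing by a fixed mechanism. We do not claim matching upper bounds in those settings.

Estimated means need not affect the distribution of (3). Suppose they come from a separate sample and have Mahalanobis error at most $\delta=o(n^{-1/4})$, uniformly in $Z$. Every $\phi$ above is an even function of the residual vector. The chi-squared divergence between the two sign-symmetrized residual laws is at most $\cosh(\delta^2)-1=o(1/n)$. The law of $\hat\theta$ therefore changes by $o(1)$ in total variation.

Some distributional assumption is needed. A mixture of centred normal laws, regarded as a single conditional law, has correlation $E(\sigma^2\rho)/E(\sigma^2)$. Splitting the same mixture along $\xi$, as in Lemma 3, gives almost the same data and the target $E(\rho)$.

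The results are first-order asymptotics. For $k\le3$ the remainders decrease slowly, so Table 1 should not be used for finite-sample standard errors.
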